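\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of the Random Scaling Theorem\\
for Stochastic Gradient Descent via Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee, Liao, Seo and Shin that the
random scaling Wald statistic of averaged stochastic gradient descent (SGD) is
asymptotically pivotal, and of the functional central limit theorem behind it.
The partial sums of the iterates are an exponential smoothing of a process that
is nearly a martingale. The uniform bound, which is the hard part of existing
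proofs, then becomes a deterministic inequality proved in a few lines. The
argument needs no auxiliary linear recursion, no matrix weights, no mixing and
no moment beyond the second. We also show that a restriction on the learning
rate, used but not stated in the original paper, cannot be removed.
\end{abstract}

\section{Introduction}

Let $\beta^*\in\mathbb{R}^d$ minimize $Q(\beta):=\E[q(\beta,Y)]$, where the
loss $q$ is convex in $\beta$. Stochastic gradient descent (SGD) processes
observations $Y_1,Y_2,\ldots$ through
\begin{equation}\label{sgd}
\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t).
\end{equation}
By \citet{PJ}, the average $\bar\beta_n:=n^{-1}\sum_{t=1}^n\beta_t$ is
asymptotically normal with variance $\Upsilon:=H^{-1}SH^{-1}$, where
$H:=\nabla^2Q(\beta^*)$ and $S$ is the variance of the score at $\beta^*$.
\citet[LLSS hereafter]{LLSS} avoid estimating $\Upsilon$ by studentizing with
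\[
\widehat V_n:=\frac1{n^2}\sum_{s=1}^n
\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}
\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}'.
\]
Their Theorem 1 says that the resulting Wald statistic has a pivotal limit. It
rests on a functional central limit theorem (FCLT) for the partial sums of
$\Delta_t:=\beta_t-\beta^*$.

The usual route to this FCLT is to linearize \eqref{sgd} and solve the linear
recursion in terms of products of the matrices $I-\gamma_tH$. This leaves a
remainder $\sum_{j\le m}w_j^m\xi_j$, where $\xi_j$ is the gradient noise. The
weights depend on $m$, so the remainder is not a martingale, and bounding its
maximum over $m\le n$ is the main difficulty. LLSS import the linearization from
\citet{PJ} and an estimate of the weights from \citet{ZD}. They then expand a
moment of order $p\ge2/(1-a)$ under a mixing condition.

In this paper, we do not solve the recursion. We compare the two sequences
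\begin{equation}\label{XU}
X_m:=H\sum_{t=1}^m\Delta_t,\qquad
U_m:=X_m+\frac{\Delta_{m+1}}{\gamma_{m+1}},\qquad m\ge0 .
\end{equation}
The increments of $U$ are the gradient noise plus a small error, so $U$ obeys
the martingale FCLT. By its very definition, $X$ is an exponential smoothing of
$U$, with a memory of order $1/\gamma_n=o(n)$. Hence $X$ stays uniformly close
to $U$, for a reason that involves no probability. The only moment estimate we
need is a mean square bound on $\Delta_t$, which we prove. Apart from basic
facts on weak convergence, the proof quotes only the supermartingale convergence
theorem and the martingale FCLT.

The theorem as printed needs one correction. If the error in linearizing
$\nabla Q$ has order $1+\lambda$ and $\gamma_t=\gamma_0t^{-a}$, then the result
of \citet{PJ} that LLSS invoke requires $a(1+\lambda)>1$. LLSS list only
$1/2<a<1$, which gives this inequality in the standard case $\lambda=1$. We
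prove the theorem whenever the inequality holds, and give a counterexample for
every remaining pair $(a,\lambda)$.

\paragraph{Related work on SGD}
\citet{ZD} prove the FCLT for bounded noise, using the matrix weights and a
vector Azuma--Hoeffding inequality. The closest results are three later ones,
which assume a moment of order $p>2$. \citet{LLCZ} remove the mixing condition,
in the wider setting of Local SGD. \citet{LLZ23} allow Markovian data and
control the weighted remainder by a separate lemma (their Lemma 4).
\citet[Theorem 2.9]{WZW} split the error into three auxiliary recursions and
verify tightness for the leading one. Our proof has no weighted remainder and no
tightness criterion to verify. \citet{LLZ26} obtain rates in the FCLT, again
through matrix weights and with $p>2$. They describe the effect of the
recursion as ``algorithmic smoothing'', and identity \eqref{smooth} below is an
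exact form of that description.

\paragraph{Related work in econometrics}
The studentization comes from \citet{KVB}. Writing a partial sum as a
martingale plus a boundary term, as \eqref{XU} does, follows \citet{Gordin}
and, for linear time series, \citet{PS}.

\paragraph{Notation}
A prime is a transpose, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the
Frobenius norm and $[x]$ is the integer part of $x$. We write $\E_t$ for
$\E(\cdot\mid\mathcal F_t)$ and $W_k$ for a $k$-dimensional standard Wiener
process. The arrow $\Rightarrow$ is weak convergence of processes indexed by
$r\in[0,1]$, under the uniform norm. The constant $C$ may change from line to
line.

\section{Online Inference}

We state and prove the theorem first, and then show that its condition on the
learning rate is sharp.

\subsection{Functional central limit theorem and the Wald statistic}

The FCLT to be proved is
\begin{equation}\label{fclt}
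\frac1{\sqrt n}\sum_{t=1}^{[nr]}(\beta_t-\beta^*)\Rightarrow\Upsilon^{1/2}W_d(r),
\end{equation}
and the hypothesis to be tested is $H_0:R\beta^*=c$, for a given $\ell\times d$
matrix $R$ and vector $c$. Put $g(x):=\nabla Q(\beta^*+x)$ and
$\xi_t:=\nabla Q(\beta_{t-1})-\nabla q(\beta_{t-1},Y_t)$. Then \eqref{sgd} reads
\begin{equation}\label{rec}
\Delta_t=\Delta_{t-1}-\gamma_tg(\Delta_{t-1})+\gamma_t\xi_t .
\end{equation}

\begin{asm}\label{asm}
The following hold for some positive constants
$\alpha,\lambda_0,\varepsilon,K_1,K_2,\gamma_0$ and some $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] A function $\Psi$ with Lipschitz gradient satisfies $\Psi(0)=0$,
$\Psi(x)\ge\alpha|x|^2$, $\nabla\Psi(x)'g(x)>0$ for $x\ne0$, and
$\nabla\Psi(x)'g(x)\ge\lambda_0\Psi(x)$ for $|x|\le\varepsilon$.
\item[(ii)] $H$ is positive definite, and $|g(x)-Hx|\le K_1|x|^{1+\lambda}$ for
$|x|\le\varepsilon$.
\item[(iii)] $(\xi_t,\mathcal F_t)$ is a martingale difference sequence (mds)
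with
\[
\E_{t-1}|\xi_t|^2+|g(\Delta_{t-1})|^2\le K_2(1+|\Delta_{t-1}|^2).
\]
It splits as $\xi_t=\xi_t^0+\zeta_t$, where $\E_{t-1}\xi_t^0=0$,
$\E_{t-1}(\xi_t^0\xi_t^{0\prime})\pto S$ with $S$ positive definite, and
\[
\sup_t\E_{t-1}\big(|\xi_t^0|^2\ind\{|\xi_t^0|>N\}\big)\pto0
\quad\text{as }N\to\infty .
\]
For large $t$, $\E_{t-1}|\zeta_t|^2\le\delta(\Delta_{t-1})$, where
$\delta(x)\to0$ as $x\to0$.
\item[(iv)] $\gamma_t=\gamma_0t^{-a}$, where $1/2<a<1$ and $a(1+\lambda)>1$.
\end{itemize}
\end{asm}

This is Assumption 1 of LLSS, with two differences. First, $\Psi$ and $\delta$
take the error $\beta-\beta^*$ as their argument. The printed conditions
$\Psi(\beta^*)=0$ and $\Psi(x)\ge\alpha|x|^2$ force $\beta^*=0$, and in that case
the two versions agree. Second, (iv) makes explicit the requirement
$\sum_t\gamma_t^{(1+\lambda)/2}t^{-1/2}<\infty$ of \citet{PJ}. We do not impose
Assumption 2 of LLSS, which contains the mixing and higher moment conditions.

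We use the martingale FCLT in the following form
\citep[Theorem VIII.3.33]{JS}. Let $(\eta_t,\mathcal G_t)$ be a square
integrable mds in $\mathbb{R}^d$ such that, for every $\epsilon>0$,
\begin{equation}\label{mclt}
\frac1n\sum_{t=1}^n\E(\eta_t\eta_t'\mid\mathcal G_{t-1})\pto S,\qquad
\frac1n\sum_{t=1}^n\E\big(|\eta_t|^2\ind\{|\eta_t|>\epsilon\sqrt n\}
\mid\mathcal G_{t-1}\big)\pto0 .
\end{equation}
Then $n^{-1/2}\sum_{t\le[nr]}\eta_t\Rightarrow S^{1/2}W_d(r)$.

\begin{thm}\label{main}
Assumption \ref{asm} implies \eqref{fclt}. If, in addition, $R$ has rank $\ell$
and $H_0$ holds, then
\begin{equation}\label{wald}
n(R\bar\beta_n-c)'(R\widehat V_nR')^{-1}(R\bar\beta_n-c)\dto
W_\ell(1)'\Big(\int_0^1\bar W_\ell(r)\bar W_\ell(r)'dr\Big)^{-1}W_\ell(1),
\end{equation}
where $\bar W_\ell(r):=W_\ell(r)-rW_\ell(1)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
If the starting value is random ($\mathcal F_0$-measurable), we may assume it
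bounded by conditioning on $\{|\beta_0|\le N\}$. From \eqref{XU} and
\eqref{rec}, for $t\ge1$,
\begin{align}
U_t-U_{t-1}&=\xi_{t+1}+\rho_t,\qquad
\rho_t:=H\Delta_t-g(\Delta_t)+(\gamma_{t+1}^{-1}-\gamma_t^{-1})\Delta_t,
\label{incr}\\
X_t&=(I-\gamma_tH)X_{t-1}+\gamma_tHU_{t-1}.\label{smooth}
\end{align}
The second identity holds because $\gamma_t(U_{t-1}-X_{t-1})=\Delta_t$.

\medskip\noindent\emph{Step 1: the size of $\Delta_t$.}
Squaring \eqref{rec} and using (iii) gives
\begin{equation}\label{square}
\E_{t-1}|\Delta_t|^2\le|\Delta_{t-1}|^2-2\gamma_t\Delta_{t-1}'g(\Delta_{t-1})
+K_2\gamma_t^2(1+|\Delta_{t-1}|^2).
\end{equation}
By convexity $x'g(x)\ge0$, and $\sum\gamma_t^2<\infty$. So
$(1+|\Delta_t|^2)\prod_{s>t}(1+K_2\gamma_s^2)$ is a nonnegative supermartingale,
and $\sup_t|\Delta_t|<\infty$ almost surely. Let
$A_t:=\{\max_{s\le t}|\Delta_s|\le B\}$ and $A:=\bigcap_tA_t$. Since
$P(A)\to1$ as $B\to\infty$, for any random variables $Z_n$,
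\begin{equation}\label{local}
\E(|Z_n|\ind_A)\to0\ \text{ for every }B\quad\text{implies}\quad Z_n\pto0 .
\end{equation}

Fix $B$, on which constants may now depend. For some $\nu>0$,
\[
x'g(x)\ge\nu|x|^2\quad\text{and}\quad|g(x)-Hx|\le C|x|^{1+\lambda}
\qquad\text{for }|x|\le B .
\]
Both bounds hold near zero by (ii). They extend to the ball because, by
convexity, $s\mapsto x'g(sx)$ is nondecreasing and $g$ is bounded there. Let
$v_t:=\E(|\Delta_t|^2\ind_{A_t})/\gamma_t$. Multiply \eqref{square} by
$\ind_{A_{t-1}}$ and take expectations. Since $A_t\subset A_{t-1}$ and
$\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, for large $t$ we get
\[
v_t\le(1-2\nu\gamma_t)\frac{\gamma_{t-1}}{\gamma_t}v_{t-1}+C\gamma_t
\le(1-\nu\gamma_t)v_{t-1}+C\gamma_t\le\max\{v_{t-1},C/\nu\}.
\]
Hence $\E(|\Delta_t|^2\ind_A)\le C\gamma_t$. In particular, $\Delta_t\pto0$.

\medskip\noindent\emph{Step 2: the FCLT for $U$.}
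By Step 1, Jensen's inequality and (iv),
\[
\E(|\rho_t|\ind_A)\le C\big(t^{-a(1+\lambda)/2}+t^{a/2-1}\big)=o(t^{-1/2}),
\]
so $n^{-1/2}\sum_{t\le n}|\rho_t|\pto0$ by \eqref{local}. Next,
$\E_{t-1}|\zeta_t|^2\pto0$ because $\Delta_t\pto0$. Thus (iii) and the
Cauchy--Schwarz inequality give $\|\E_{t-1}(\xi_t\xi_t')-S\|\pto0$, and for
every $\epsilon>0$,
\[
\E_{t-1}\big(|\xi_t|^2\ind\{|\xi_t|>2\epsilon\sqrt t\}\big)
\le4\E_{t-1}\big(|\xi_t^0|^2\ind\{|\xi_t^0|>\epsilon\sqrt t\}\big)
+4\E_{t-1}|\zeta_t|^2\pto0 .
\]
On $A$, the left sides of these two limits are bounded by a constant, by (iii).
By bounded convergence and \eqref{local}, their averages over $t\le n$ also tend
to zero in probability. This gives \eqref{mclt} for $\eta_t=\xi_{t+1}$. Summing
\eqref{incr}, we conclude that
\begin{equation}\label{Ulim}
n^{-1/2}U_{[nr]}\Rightarrow S^{1/2}W_d(r).
\end{equation}

\medskip\noindent\emph{Step 3: from $U$ to $X$.}
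Let $\mu$ and $\kappa\mu$ be the smallest and largest eigenvalues of $H$. Fix
$t_0\ge1$ with $\kappa\mu\gamma_{t_0}\le1$, so that $I-\gamma_tH$ has operator
norm $1-\mu\gamma_t$ for $t\ge t_0$. Put $k_n:=\lceil1/(\mu\gamma_n)\rceil$ and
\[
D_n:=\max_{0\le m\le n}|X_m-U_m|,\qquad
\omega_n:=\max\{|U_s-U_m|:0\le s\le m\le n,\ m-s\le k_n\}.
\]
Take $t_0<m\le n$ and let $s:=\max\{t_0,m-k_n\}$. Subtracting $U_m$ from both
sides of \eqref{smooth} gives
\[
|X_t-U_m|\le(1-\mu\gamma_t)|X_{t-1}-U_m|+\mu\gamma_t\,\kappa\omega_n,
\qquad s<t\le m .
\]
That is, $e_t:=|X_t-U_m|-\kappa\omega_n$ satisfies
$e_t\le(1-\mu\gamma_t)e_{t-1}$. Also $e_s\le|X_s-U_s|$, since $\kappa\ge1$.
Therefore
\[
|X_m-U_m|\le\kappa\omega_n+\exp\{-\mu\gamma_n(m-s)\}\,|X_s-U_s| .
\]
The last term is at most $D_{t_0}$ if $s=t_0$, and at most $D_n/2$ if
$s=m-k_n$. Maximizing over $m$ gives $D_n\le\kappa\omega_n+D_{t_0}+D_n/2$, or
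\begin{equation}\label{key}
D_n\le2\kappa\omega_n+2D_{t_0}.
\end{equation}
The limit in \eqref{Ulim} has continuous paths and $k_n/n\to0$, so
$\omega_n/\sqrt n\pto0$. By \eqref{key}, $D_n/\sqrt n\pto0$, and \eqref{Ulim}
holds with $X$ in place of $U$. Multiplying by $H^{-1}$ proves \eqref{fclt}.

\medskip\noindent\emph{Step 4: the Wald statistic.}
Let $T_n(r):=n^{-1/2}R\sum_{t\le[nr]}\Delta_t$ and
$\bar T_n(r):=T_n(r)-([nr]/n)T_n(1)$. By \eqref{fclt},
$T_n\Rightarrow\Lambda W_\ell$, where $\Lambda:=(R\Upsilon R')^{1/2}$ is
invertible. Put $G:=\int_0^1\bar W_\ell\bar W_\ell'\,dr$. Under $H_0$,
\[
\big(\sqrt n(R\bar\beta_n-c),\ R\widehat V_nR'\big)
=\Big(T_n(1),\ \int_0^1\bar T_n\bar T_n'\,dr\Big)
\dto\big(\Lambda W_\ell(1),\ \Lambda G\Lambda\big).
\]
The matrix $G$ is almost surely invertible. Indeed, $u'Gu=0$ forces
$u'\bar W_\ell\equiv0$, while the values of $\bar W_\ell$ at $\ell$ fixed
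distinct points of $(0,1)$ have a joint density and so almost surely span
$\mathbb{R}^\ell$. The continuous mapping theorem now applies to the quadratic
form. The factor $\Lambda$ cancels, which leaves \eqref{wald}.
\end{proof}

The same argument with $R$ a coordinate vector gives the limit of the
t-statistic,
\[
\frac{\sqrt n(\bar\beta_{n,j}-\beta_j^*)}{\widehat V_{n,jj}^{1/2}}
\dto W_1(1)\Big(\int_0^1\bar W_1(r)^2dr\Big)^{-1/2}.
\]
So the online confidence intervals of LLSS are valid without their
Assumption 2.

Condition (i) was not used, since convexity took its place. If convexity is
dropped and $g$ is continuous, Step 1 goes through with $\Psi(\Delta_t)$ in place
of $|\Delta_t|^2$. The Lipschitz gradient gives the analogue of \eqref{square},
and (i) and compactness give $\nabla\Psi'g\ge2\nu\Psi$ on each ball. The other
steps are unchanged.

\paragraph{Related work on \citet{PJ}}
Step 1 is the classical argument of \citet{Chung} and \citet{RS}, localized much
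as in \citet{PJ}. Identity \eqref{incr} is the summation by parts often used to
study $\bar\beta_n$ at a single $n$; see \citet{MB} and \citet{GB}, the latter
of whom refers to \citet{DJ}. Step 4 is the argument of LLSS. The general idea
of deducing the behavior of a stochastic approximation from that of its noise,
path by path, is also old \citep{Walk,Ruppert,Pechtl,WCK}. What we add is the
use of \eqref{smooth} and \eqref{key} to bound the boundary term
$\Delta_{m+1}/\gamma_{m+1}$ uniformly in $m$. With it, the summation by parts
proof of asymptotic normality yields the FCLT under the same conditions.

\subsection{The condition on the learning rate}

The inequality $a(1+\lambda)>1$ was used once, in the bound on $\rho_t$. When it
fails, the nonlinear part of $g$ can create a bias at least as large as the
noise. That a rough Hessian can spoil averaging is known; see
\citet[Theorem 2]{Li24}. The next result, proved in the Appendix, gives the
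exact threshold for the Wald statistic. It plays no part in the proof of
Theorem \ref{main}.

\begin{prop}\label{sharp}
Let $0<\lambda<1$ and $1/2<a\le1/(1+\lambda)$. There are $\gamma_0>0$ and a
model with $d=\ell=1$, a strongly convex loss and i.i.d.\ standard normal
$\xi_t$, such that Assumption \ref{asm}(i)--(iii) and $H_0$ hold but
\eqref{wald} fails for $\gamma_t=\gamma_0t^{-a}$.
\end{prop}

The noise in this model is independent and has all moments, so Assumption 2 of
LLSS cannot replace the missing inequality.

\appendix
\section*{Appendix: Proof of Proposition \ref{sharp}}

Let the $Y_t$ be i.i.d.\ $\mathcal N(0,1)$, let $\beta_0=0$, $R=1$, $c=0$, and
define
\[
\phi(x):=\frac12\int_0^{|x|}\min(u^\lambda,1)\,du,\quad
g(x):=x-\phi(x),\quad
q(\beta,Y):=\int_0^\beta g(x)\,dx-\beta Y .
\]
Here a prime denotes a derivative. We have $1/2\le g'\le3/2$, $\beta^*=0$,
$H=S=1$ and $\xi_t=Y_t$. Conditions (i)--(iii) hold with $\Psi(x)=x^2$ and
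$\zeta_t=0$. Put $p:=(1+\lambda)/2$, $\theta:=1-ap\in[1/2,1)$ and
$\Phi_m:=\sum_{t\le m}\phi(\Delta_t)$.

\medskip\noindent\textbf{Mean of $\Phi_m$.}
We use the following form of the lemma of \citet{Chung}. If $u_t\ge0$, $\nu>0$
and $u_t=(1-\nu\gamma_t+o(\gamma_t))u_{t-1}+C\gamma_t^{1+s}$, then
$u_t/\gamma_t^s\to C/\nu$. With ``$\le$'' in the recursion,
$u_t=O(\gamma_t^s)$.

For large $t$, $\E\Delta_t^2\le(1-\gamma_t/2)^2\E\Delta_{t-1}^2+\gamma_t^2$, so
$\E\Delta_t^2=O(\gamma_t)$. Let $L_0=0$ and
$L_t=(1-\gamma_t)L_{t-1}+\gamma_tY_t$. Then $L_t$ is centered normal and
$\E L_t^2\sim\gamma_t/2$. Since $0\le\phi(x)\le|x|^{2p}$, for large $t$,
\[
\E|\Delta_t-L_t|\le(1-\gamma_t)\E|\Delta_{t-1}-L_{t-1}|+C\gamma_t^{1+p}.
\]
Hence $\E|\Delta_t-L_t|=O(\gamma_t^p)=o(\sqrt{\gamma_t})$, and
$\Delta_t/\sqrt{\gamma_t}\dto\mathcal N(0,1/2)$. Now $\phi(x)=|x|^{2p}/(4p)$ for
$|x|\le1$, and $\phi(\Delta_t)/\gamma_t^p$ is uniformly integrable because
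$2p<2$. So $\E\phi(\Delta_t)\sim c_\lambda\gamma_t^p$, where $c_\lambda>0$
depends only on $\lambda$. It follows that
\[
\E\Phi_m\sim b\,m^\theta,\qquad b:=c_\lambda\gamma_0^p/\theta .
\]

\medskip\noindent\textbf{Variance of $\Phi_m$.}
For $t\ge s$, the chain rule gives
\[
\Big|\frac{\partial\Delta_t}{\partial Y_s}\Big|
=\gamma_s\prod_{j=s+1}^t|1-\gamma_jg'(\Delta_{j-1})|\le Ch_{s,t},\qquad
h_{s,t}:=\gamma_s\exp\Big(-\frac12\sum_{j=s+1}^t\gamma_j\Big).
\]
We have $h_{s,t}\le\gamma_se^{-(t-s)\gamma_s/4}$ for $t\le2s$ and
$h_{s,t}\le\gamma_se^{-t\gamma_t/4}$ for $t>2s$. So $\sum_{t\ge s}h_{s,t}$ is
bounded uniformly in $s$. Also
$\E\phi'(\Delta_t)^2\le\E|\Delta_t|^{2\lambda}\le C\gamma_s^\lambda$ for $t\ge s$.
The Gaussian Poincar\'e inequality \citep[Theorem 3.20]{BLM} states that
$\operatorname{Var}f\le\E|\nabla f|^2$ for a continuously differentiable
function $f$ of $(Y_1,\ldots,Y_m)$. With Minkowski's inequality, it yields
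\[
\operatorname{Var}\Phi_m
\le C\sum_{s=1}^m\Big(\sum_{t=s}^mh_{s,t}\{\E\phi'(\Delta_t)^2\}^{1/2}\Big)^2
\le C\sum_{s=1}^m\gamma_s^\lambda=o(m).
\]

\medskip\noindent\textbf{Limit of the statistic.}
Since $\theta\ge1/2$, these estimates give
$n^{-\theta}\Phi_{[nr]}\pto br^\theta$ for each $r$, and uniformly in $r$ by
monotonicity. In \eqref{incr}, $H\Delta_t-g(\Delta_t)=\phi(\Delta_t)$, and the
other part of $\rho_t$ is negligible as in Step 2. Therefore
\[
n^{-\theta}U_{[nr]}\Rightarrow br^\theta+\sigma W_1(r),\qquad
\sigma:=\ind\{\theta=1/2\}.
\]
The deterministic bound \eqref{key} gives the same limit for
$n^{-\theta}X_{[nr]}$. The Wald statistic is unchanged when the partial sums are
rescaled. As in Step 4, it thus converges in distribution to $F(f)$, where
\[
f(r):=r^\theta+\frac\sigma bW_1(r),\qquad
F(f):=\frac{f(1)^2}{\int_0^1\{f(r)-rf(1)\}^2dr}.
\]
The limit claimed in \eqref{wald} is $F(W_1)$, which is nondegenerate because
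$W_1(1)$ is independent of $\bar W_1$. If $\theta>1/2$, then $F(f)$ is a
constant, so \eqref{wald} fails for every $\gamma_0$. If $\theta=1/2$, let
$\gamma_0\to\infty$. Then $b\to\infty$, and $F(f)$ tends almost surely to
$1/\int_0^1(\sqrt r-r)^2dr=30$. So \eqref{wald} fails for all sufficiently large
$\gamma_0$. \qed

\end{document}
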